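\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Nc}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\mypara}[1]{\par\smallskip\noindent\textbf{#1}\enspace}

\title{Optimal State Recovery from Accurate Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned state that predicts $m$ well-chosen responses of a system also
determines the other responses approximately. For state families with covering
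exponent $d$, Zhang, Nguyen, Lei, and Chao bound the recovery error by a multiple
of the prediction error plus a residual of order $m^{-1/(2d)}$. Under the same
assumption, and with the same multiple, we determine the optimal order of the
residual at every level of prediction error. It falls to $m^{-1/d}\log m$ as
prediction becomes exact, and one fixed family shows that the logarithm is
necessary. For families of doubling dimension $\lambda$, the factor $\log m$
improves to $\min\{\lambda,\log m\}$, which is again optimal. These bounds follow
from a law for arbitrary covering numbers, attained by a single nested sequence
of targets. The main tool is a selection lemma: for $n$ points of $\ell_\infty$
with doubling dimension $\lambda$, some $O(n2^{\lambda/k})$ coordinates preserve
all distances within a factor $O(k)$. This strengthens the $n^{1+1/k}$ bound of
White and Zhang.
\end{abstract}

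\section{Introduction}

A model of a system is tested on a few responses, while the state of the system
fixes all of them. A neural population model, for example, is scored on some
held-out units and then used as a description of the whole population. That use
is justified to the extent that a good score forces the model to retain the state.

\citet{ZNLC} give this problem a precise form. They identify a state with its
responses to all possible queries. An \textit{encoder} compresses input
observations into a learned state, from which one can predict some target
responses or recover the full state. Write $\Lc^\star$ and $\Rc^\star$ for the
best errors in these two tasks. Suppose that the state family has covering
numbers at most $C\varepsilon^{-d}$, and that the available targets see an
$\alpha$-fraction of every distance. Their Theorem~3.4 selects $m$ targets such
that every \textit{encoder} obeys
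\begin{equation}\label{eq:old}
  \Rc^\star\le\frac2\alpha\Lc^\star
  +\frac{2+\alpha}{\alpha}\Bigl(\frac{C^2}{2m}\Bigr)^{1/(2d)}.
\end{equation}
For $\alpha=1$ and $d>1$, their Theorem~3.7 shows that the last term has the
right order for the worst \textit{encoder}. That \textit{encoder}, however, may
itself have prediction error of order $m^{-1/(2d)}$. Below this level,
\eqref{eq:old} does not reward better prediction.

\begin{center}
\emph{``How much more of the state does a more accurate prediction determine?''}
\end{center}

The strongest earlier tool we know for this question is the subset embedding of
\citet{WZ}: for $n$ points of $\ell_\infty$, some $n^{1+1/k}$ coordinates
preserve all distances within a factor $2k-1$. Applied to a cover of the state
family, it lowers the residual in~\eqref{eq:old} at the price of a larger
coefficient. At the extreme $k\approx\log m$, both terms carry a factor $\log m$.
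This leaves open whether the logarithm in the residual is real, and which
property of the family controls it.

We answer these questions through three contributions:
\begin{enumerate}
\item \textit{Local query selection.} We replace $n^{1+1/k}$ by
$O(n2^{\lambda/k})$ at distortion $O(k)$, where $\lambda\le\log n$ is the
doubling dimension. The bound does not depend on the range of the distances.
\item \textit{Recovery at every accuracy.} One nested target sequence
satisfies~\eqref{eq:old} with a residual that decreases with $\Lc^\star$, down to
order $m^{-1/d}\min\{\lambda,\log m\}$. Prediction and recovery therefore share
every rate $m^{-\beta}$ with $\beta<1/d$, whereas \eqref{eq:old} gives
$\beta\le1/(2d)$.
\item \textit{Matching lower bounds.} We prove sharpness for every covering
profile. For polynomial covering numbers, one fixed family is extremal at all
large budgets and all accuracies. On that family, the logarithm remains even when
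prediction is exact.
\end{enumerate}

\section{Ontic State}

\subsection{State, Query, and Observation}

We use the model of \citet{ZNLC}. The \emph{ontic states} form a nonempty family
$\F$ of bounded real functions on a \emph{query universe} $\U$. For
$I\subseteq\U$, put $d_I(f,g)=\sup_{q\in I}|f(q)-g(q)|$, with $d_\varnothing=0$,
and write $f(I)$ for the restriction of $f$ to $I$. A nonempty finite set
$Q\subsetneq\U$ supplies the inputs. Target sets are nonempty finite subsets of
$V:=\U\setminus Q$.

Logarithms have base two. The constants in $\lesssim$, $\gtrsim$, and $\asymp$
depend only on the covering exponent $d$.

\subsection{Prediction and Recovery}

\begin{definition}[Optimal Errors]
For an \textit{encoder} $e:\R^Q\to\mathcal Z$ and a target set $P$, let
\[
  \Lc^\star_{Q,P}(e)=\inf_{b:\mathcal Z\to\R^P}\sup_{f\in\F}
     d_P\bigl(b(e(f(Q))),f\bigr),\qquad
  \Rc^\star_Q(e)=\inf_{a:\mathcal Z\to\F}\sup_{f\in\F}
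     d_\U\bigl(a(e(f(Q))),f\bigr).
\]
\end{definition}

The states sharing a learned state form a \emph{fiber}. They receive the same
prediction, so any two of them satisfy $d_P(f,g)\le2\Lc^\star_{Q,P}(e)$.
Restricting a recovered state to $P$ shows that
$\Lc^\star_{Q,P}(e)\le\Rc^\star_Q(e)$.

\begin{assumption}[Observability]\label{ass:obs}
For some $\alpha\in(0,1]$, all $f,g\in\F$ satisfy $d_V(f,g)\ge\alpha d_\U(f,g)$.
\end{assumption}

We measure the residual separately at each level of prediction error.

\begin{definition}[Transfer Residual at Accuracy $t$]
For an integer $m\ge1$ and $t\ge0$, let
\[
  \Tc_m(t)=\inf_{\substack{P\subseteq V\\1\le|P|\le m}}\
  \sup_{e:\ \Lc^\star_{Q,P}(e)\le t}
  \Bigl[\Rc^\star_Q(e)-\frac2\alpha\Lc^\star_{Q,P}(e)\Bigr],
\]
where $e$ ranges over the Lipschitz maps $\R^Q\to\R^2$.
\end{definition}

For $\alpha=1$ and large $t$, this is the uniform transfer residual of
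\citet{ZNLC}. Restricting $e$ strengthens the lower bounds. Our upper bounds hold
for all \textit{encoders}.

\subsection{Global and Local Geometry}

Let $\Nc_\F(\varepsilon)$ be the least number of closed $d_\U$-balls of radius
$\varepsilon$, with centers in $\F$, needed to cover $\F$.

\begin{definition}[Covering Profile]
A \emph{covering profile} of $\F$ is a positive nonincreasing sequence
$(\varepsilon_i)_{i\ge0}$ with $\Nc_\F(\varepsilon_i)\le2^i$ for all $i$.
\end{definition}

\begin{assumption}[Low-Dimensional Covering]\label{ass:low}
For some $C\ge1$ and $d>0$, we have $\Nc_\F(\varepsilon)\le C\varepsilon^{-d}$
whenever $0<\varepsilon\le1$.
\end{assumption}

Assumptions~\ref{ass:obs} and~\ref{ass:low} are exactly the hypotheses
of~\eqref{eq:old}. They count representatives of the whole family. A second
parameter limits how many well-separated states can crowd into one place.

\begin{definition}[Doubling Dimension]
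A set of states has \emph{doubling dimension at most $\lambda$} if each of its
subsets can be split into at most $2^\lambda$ parts, each with at most half the
$d_V$-diameter of that subset. We allow $\lambda=\infty$, which imposes no
condition.
\end{definition}

This property passes to subsets, and an $n$-point set has it with
$\lambda=\log n$. A family that is bi-Lipschitz equivalent to a subset of a
Euclidean space has it with a finite $\lambda$.

\section{Main Results}

Useful targets preserve the distances between representative states. The number
needed per representative depends only on local geometry.

\begin{lemma}[Local Query Selection]\label{lem:select}
Let $S$ be a set of $n$ bounded functions on $V$, with doubling dimension at most
$\lambda<\infty$. For every integer $k\ge1$, there is $P\subseteq V$ such that
\[
  |P|\le72\,n\,2^{12\lambda/k},\qquad
  d_V(f,g)\le16k\,d_P(f,g)\quad\text{for all }f,g\in S.
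\]
\end{lemma}

Replacing $k$ by $12k$ gives the form stated in the introduction. In particular,
$O(n)$ queries give distortion $O(1+\lambda)$, where \citet{WZ} obtain
$O(\log n)$. All proofs are in the appendix.

\subsection{General Case}

Given $\alpha$, $\lambda$, and a covering profile, put
$\lambda_j=\min\{\lambda,j\}$ and
\begin{equation}\label{eq:Phi}
  \Phi_j(t)=\min\Bigl\{\alpha\varepsilon_0,\ \ \varepsilon_{\lfloor j/2\rfloor},\ \
  \min_{u\in\{1,\dots,j\}}\Bigl(1+\frac{\lambda_j}{u}\Bigr)(t+\varepsilon_{j-u})\Bigr\}.
\end{equation}
The three terms correspond to three ways of spending about $2^j$ queries. The
first uses none. The second spends one on each pair of representatives, as
in~\eqref{eq:old}. The third takes $2^{j-u}$ representatives and accepts some
distortion.

\begin{theorem}[General Prediction-Recovery Bound]\label{thm:general}
Let $(\F,Q)$ satisfy Assumption~\ref{ass:obs}, with covering profile
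$(\varepsilon_i)$ and doubling dimension at most $\lambda\in[1,\infty]$. There
are target sets $P_1\subseteq P_2\subseteq\cdots$ with $|P_m|\le m$ such that,
for all integers $j\ge1$ and $m\ge2^{j+9}$ and every \textit{encoder} $e$,
\[
  \Lc^\star_{Q,P_m}(e)\le\boxed{\Rc^\star_Q(e)}\le
  \frac2\alpha\Lc^\star_{Q,P_m}(e)
  +\frac{800}{\alpha}\,\Phi_j\bigl(\Lc^\star_{Q,P_m}(e)\bigr).
\]
\end{theorem}

The same function gives a lower bound.

\begin{theorem}[Sharpness for Every Profile]\label{thm:profile}
Let $\alpha\in(0,1]$ and $\lambda\in\{4,5,\dots\}\cup\{\infty\}$. Let
$(\varepsilon_i)$ be positive and nonincreasing, with
$\varepsilon_{i+\lambda}\le\varepsilon_i/2$ for all $i$ if $\lambda<\infty$. Fix
an integer $j\ge4$ and $t\ge0$, and suppose that $\lambda\ge j$ or
$t\le\Phi_j(t)/48$. Then some finite family satisfies Assumption~\ref{ass:obs},
has covering profile $(\varepsilon_i)$, has doubling dimension at most
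$2\lambda$, and obeys
\[
  \Tc_m(t)\ge\frac{\Phi_j(t)}{48\alpha}\qquad\text{for }1\le m<2^{j-2}.
\]
Its input observation map $f\mapsto f(Q)$ is injective.
\end{theorem}

For $\lambda=\infty$ there is no restriction on the profile or on $t$. The two
theorems then determine the worst-case residual up to absolute constants in the
error and the budget. For finite $\lambda$, the condition on the profile reflects
the geometric decay of covering radii in a doubling family. In the case left out,
$\lambda<j$ and $t>\Phi_j(t)/48$, prediction error at most $t$ already gives
recovery error $O(t/\alpha)$. We do not determine the excess over $2t/\alpha$
there.

\subsection{Low-Dimensional Case}

Under Assumption~\ref{ass:low}, the minimization over $u$ can be carried out.
Put $\eta_m=(C/m)^{1/d}$ and
\begin{equation}\label{eq:Psi}
  \Psi_m(t)=\min\Bigl\{\Bigl(\frac{C^2}{m}\Bigr)^{1/(2d)},\ \
  (t+\eta_m)\Bigl(1+\frac{\min\{\lambda,\log m\}}{\log(2+t/\eta_m)}\Bigr)\Bigr\}.
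\end{equation}
This is nondecreasing in $t$, because $(1+x)/\log(2+x)$ increases on $[0,\infty)$.

\begin{theorem}[Low-Dimensional Prediction-Recovery Bound]\label{thm:low}
Let $(\F,Q)$ satisfy Assumptions~\ref{ass:obs} and~\ref{ass:low}, with doubling
dimension at most $\lambda\in[1,\infty]$. There are nested target sets with
$|P_m|\le m$ such that, for every $m\ge2^{12}C^2$ and every \textit{encoder} $e$,
\[
  \Lc^\star_{Q,P_m}(e)\le\boxed{\Rc^\star_Q(e)}\le
  \frac2\alpha\Lc^\star_{Q,P_m}(e)
  +\frac{c_d}{\alpha}\,\Psi_m\bigl(\Lc^\star_{Q,P_m}(e)\bigr),
\]
where $c_d$ depends only on $d$.
\end{theorem}

With $\lambda=\infty$, the hypotheses and the coefficient are those
of~\eqref{eq:old}. The residual never has larger order, and it has smaller order
whenever the prediction error is $o(m^{-1/(2d)})$. For exact prediction the
theorem gives
\[
  \Rc^\star_Q(e)\lesssim\frac1\alpha\Bigl(\frac Cm\Bigr)^{1/d}\min\{\lambda,\log m\}.
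\]
Theorem~\ref{thm:profile}, applied with $t=0$ and $\varepsilon_i=2^{-i/d}$, shows
that this dependence on $m$, $\alpha$, and $\lambda$ is optimal once $\lambda$
exceeds a constant depending on $d$.

\begin{corollary}[Low-Dimensional Rate Equivalence]\label{cor:rate}
Take the targets of Theorem~\ref{thm:low}. For every \textit{encoder} sequence
$(e_m)$ and every $0<\beta<1/d$,
\[
  \Lc^\star_{Q,P_m}(e_m)=O(m^{-\beta})\quad\Longleftrightarrow\quad
  \Rc^\star_Q(e_m)=O(m^{-\beta}).
\]
If $\lambda<\infty$, this also holds for $\beta=1/d$.
\end{corollary}

\subsection{Sharpness on a Fixed State Family}

The family in Theorem~\ref{thm:profile} depends on the budget and the accuracy.
For polynomial covering numbers, one family serves for all of them.

\begin{theorem}[Sharp Transfer at Every Accuracy]\label{thm:fixed}
For every $d>0$ and $\alpha\in(0,1]$, there are a countable query universe, an
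input set $Q$ of two queries, and a compact family $\F$ with the following
properties. The input observation map is injective, and
Assumptions~\ref{ass:obs} and~\ref{ass:low} hold with $C$ depending only on $d$.
Taking $\lambda=\infty$ in~\eqref{eq:Psi},
\[
  \boxed{\Tc_m(t)}\asymp\frac1\alpha\Psi_m(t)
  \qquad\text{for all }m\ge m_0(d,\alpha)\text{ and all }t\ge0.
\]
When $d>1$, the family is homeomorphic to $[0,1]$.
\end{theorem}

At large $t$, this gives the order $m^{-1/(2d)}$ of \citet{ZNLC}, now for every
$d$ and $\alpha$. At $t=0$, it says that any $m$ targets are predicted exactly by
some \textit{encoder} whose recovery error is $\gtrsim m^{-1/d}(\log m)/\alpha$.
No increase in the coefficient of $\Lc^\star$ can therefore remove the logarithm.
On this family, Corollary~\ref{cor:rate} fails at $\beta=1/d$ for every choice of
targets.

\subsection{From Recorded Error to Recovery}

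Our upper bounds are monotone, so any upper estimate may replace $\Lc^\star$.
Suppose that a trained model has error at most $\widehat\Lc$ on its records, that
every state lies within $h$ of a record in $d_{Q\cup P_m}$, and that the
prediction map has a nondecreasing modulus of continuity $\varrho$. The triangle
inequality gives $\Lc^\star\le E:=\widehat\Lc+\varrho(h)+h$, as in
\citet[Proposition~3.10]{ZNLC}. Theorem~\ref{thm:low} then yields
$\Rc^\star\le(2E+c_d\Psi_m(E))/\alpha$. Further training improves the order of
this guarantee until $E$ reaches $m^{-1/d}$.

\section{Related Work}

\mypara{Prediction and state recovery.}
The model and the transfer problem are due to \citet{ZNLC}. We also use their
ideas of decoding to a cover, merging a single pair missed by the targets, and
joining shrinking blocks into an arc. Their arc has one target that identifies
every state, so it gives no obstruction at zero prediction error.

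\mypara{Subset embeddings.}
\citet{WZ} are closest in method. They repeatedly select a coordinate for the
farthest unresolved pair and show that these pairs form a graph of large girth.
We reuse that argument. The case $\lambda=\infty$ of our upper bounds can also be
derived from their Theorem~6, with smaller constants. Our new step is a
preliminary selection that confines short paths in the graph to small balls.
Their lower bound takes as coordinates the distances in a high-girth graph with
one edge deleted, and we adapt this device too. Their bound concerns distortion
as a function of the number of points. It does not yield the logarithm at zero
error, since $n-1$ coordinates always separate $n$ points. That logarithm comes
from controlling covering numbers at many scales together.

\mypara{Spanners and high girth.}
Bounding a greedy construction through its girth is familiar from graph spanners
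\citep{ADDJS}. For doubling metrics, \citet{FN} construct spanners of stretch
$O(k)$ with $O(n2^{\lambda/k}\log n\log k)$ edges. Lemma~\ref{lem:select} has a
similar form, but a spanner supplies short paths, whereas we must certify large
distances using given coordinates. Nested nets, and smallest balls holding a
prescribed number of points, are standard tools in doubling metrics \citep{HM}.
Binary trees joined at their leaves appear in \citet{Childs}. We join them
greedily, in the spirit of \citet{ES}.

\mypara{Sampling and entropy.}
\citet{Ullrich} shows that $n$ samples recover a bounded convex class in the
uniform norm to within $n+1$ times its $n$th dyadic entropy number. Our families
need not be convex, and the required budget then follows the covering number
rather than its logarithm.

\section{Conclusion}

Prediction keeps improving recovery well below the error level $m^{-1/(2d)}$. For
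families with covering exponent $d$, the optimal residual at accuracy $t$ is
$\Psi_m(t)/\alpha$ with $\lambda=\infty$, up to constants. It ends at order
$m^{-1/d}\log m$, and a doubling condition replaces the logarithm by the doubling
dimension. We have not optimized constants. In particular, we do not settle the
exact exponent for a prescribed coefficient of $\Lc^\star$; for finite sets, the
arguments of \citet{WZ} tie that question to the extremal problem for graphs of
given girth.

\appendix

\section{Query Selection}

We prove Lemma~\ref{lem:select} first for one ball, then for one band of
distances, and finally for all distances. In this section, distances and
diameters refer to $d_V$, and $B(x,\rho)$ is a closed ball in $S$. A
\emph{witness} for a pair $f\ne g$ is a query $p\in V$ with
$|f(p)-g(p)|\ge d_V(f,g)/2$.

\subsection{One Ball}

\begin{lemma}[Screening a Ball]\label{lem:screen}
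For $x\in S$ and $\rho>0$, there is a set $P$ of at most $2^{12\lambda}$ queries
such that $d_P(f,g)\ge\rho/4$ whenever $f,g\in B(x,4\rho)$ and $d_V(f,g)\ge\rho$.
\end{lemma}

\begin{proof}
Six halvings split the ball into at most $2^{6\lambda}$ parts of diameter at most
$\rho/8$. Whenever two parts contain a pair at distance at least $\rho$, select a
witness for one such pair. That witness separates every pair drawn from these two
parts by at least $\rho/2-2\rho/8=\rho/4$.
\end{proof}

We call this set an \emph{$(x,\rho)$-screen}.

\subsection{One Band of Distances}

Screens are expensive, so we share each of them among many points.

\begin{lemma}[Selection in a Band]\label{lem:band}
Let $r>0$, let $h,k\ge1$ be integers, and put $T=h2^{12\lambda}$. There is a set
$P$ of at most $n(2+T^{1/k})$ queries such that
\[
  d_P(f,g)\ge\frac{d_V(f,g)}{8k}
  \qquad\text{whenever }f,g\in S\text{ and }r\le d_V(f,g)<2^hr.
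\]
\end{lemma}

\begin{proof}
\emph{Screen the crowded balls.} Start with $S'=S$, and repeat the following round
while $|S'|\ge T$. Let $\rho\ge r$ be the smallest radius for which some ball
$B(x,\rho)$ with $x\in S'$ contains at least $T$ points of $S'$. Select an
$(x,2^c\rho)$-screen for each $c=0,\dots,h-1$, and delete the points of
$B(x,\rho)$ from $S'$. A round selects at most $T$ queries and deletes at least
$T$ points. The set $P_0$ of all selected queries therefore has size at most $n$.

\emph{Complete the selection greedily.} This step follows \citet{WZ}. Start with
$P=P_0$, and inspect the pairs in the band in nonincreasing order of distance. If
the current $P$ has $d_P(f,g)<d_V(f,g)/(8k)$, add a witness for $f,g$ and record
$fg$ as an edge of a graph $G$. Call $d_V(f,g)$ the length of this edge. The final
$P$ has the required distortion, so it remains to count edges.

The graph $G$ has no cycle with at most $2k$ edges. Otherwise, take the earliest
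edge of such a cycle, with length $D$ and witness $p$. The query $p$ changes by at
least $D/2$ across this edge. The other edges were recorded later and have length
at most $D$, so $p$ changes by less than $D/(8k)$ across each. These changes sum
to less than $D/4$, a contradiction. We also note that
\begin{equation}\label{eq:edge}
  d_{P_0}(f,g)<\frac{d_V(f,g)}{8k}\qquad\text{for every edge }fg.
\end{equation}

\emph{Confine short paths.} Fix a round, with center $x$ and radius $\rho$. We
first claim that every edge with an endpoint in $B(x,2\rho)$ has length less than
$\rho$. Otherwise its length $D$ lies in $[2^c\rho,2^{c+1}\rho)$ for some
$0\le c<h$, because $D<2^hr\le2^h\rho$. Both endpoints then lie in
$B(x,4\cdot2^c\rho)$. The corresponding screen separates them by at least
$2^c\rho/4>D/8$, contrary to~\eqref{eq:edge}.

Now let $f_0\in B(x,\rho)$, and let $f_0,f_1,\dots,f_l$ be a path in $G$ with
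$l\le k$. We show by induction that $d_V(f_0,f_i)<\rho$ for all $i$. Suppose this
holds up to some $i<l$. Then $f_0,\dots,f_i\in B(x,2\rho)$, so the first $i+1$
edges have length less than $\rho$. Hence $f_{i+1}\in B(x,3\rho)$, and
\eqref{eq:edge} gives $d_{P_0}(f_0,f_{i+1})<\rho/8$. The $(x,\rho)$-screen now
forces $d_V(f_0,f_{i+1})<\rho$.

\emph{Count the edges.} Let $G'$ be a subgraph of $G$ with minimum degree
$\delta\ge1$. We claim that some vertex of $G'$ has fewer than $T$ vertices within
$k$ steps in $G'$. If no vertex of $G'$ was deleted, then $G'$ has fewer than $T$
vertices in all. Otherwise, take the first round that deletes a vertex $f_0$ of
$G'$. At the start of that round, all vertices of $G'$ belong to $S'$. Let $\rho'$
be the largest distance from $f_0$ to a vertex within $k$ steps in $G'$. We have
$\rho'<\rho$ by confinement, and $\rho'\ge r$ because $f_0$ has a neighbor. By the
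minimality of $\rho$, the ball $B(f_0,\rho')$ contains fewer than $T$ points of
$S'$. This proves the claim.

Since $G'$ has no cycle with at most $2k$ edges, each vertex has at least
$\delta(\delta-1)^{k-1}\ge(\delta-1)^k$ vertices within $k$ steps. Thus
$\delta\le1+T^{1/k}$. Repeatedly removing a vertex of minimum degree shows that
$G$ has at most $n(1+T^{1/k})$ edges.
\end{proof}

\subsection{All Distances}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
\emph{Choose nested nets.} Let $K$ be the power of two with $128k\le K<256k$. Set
$S_l=S$ for all integers $l$ so small that $K^l$ is below every positive distance.
For larger $l$, let $S_l$ be a maximal subset of $S_{l-1}$ with pairwise distances
at least $K^l$. Every point of $S$ lies within $\sum_{i\le l}K^i\le2K^l$ of $S_l$.

Let $A_l$ consist of the points of $S_l$ that have another point of $S_l$ at
distance less than $2K^{l+2}$. Assign such a neighbor to each point of
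$A_l\cap S_{l+3}$. Points of $S_{l+3}$ are more than $4K^{l+2}$ apart, so these
neighbors are distinct and lie outside $S_{l+3}$. It follows that
$|A_l|\le2|S_l\setminus S_{l+3}|$, and hence $\sum_l|A_l|\le6n$.

\emph{Collect the queries.} Apply Lemma~\ref{lem:band} to each nonempty $A_l$,
with $r=K^{l+1}/2$ and $2^h=4K$. Let $P$ be the union of the resulting sets. Since
$h<10+\log k\le10^k$,
\[
  |P|\le6n\bigl(2+10\cdot2^{12\lambda/k}\bigr)\le72\,n\,2^{12\lambda/k}.
\]

\emph{Check each pair.} Suppose that $D=d_V(f,g)\in[K^{l+1},K^{l+2})$. Choose
$f',g'\in S_l$ within $2K^l\le D/(64k)$ of $f,g$, respectively. Then
$|d_V(f',g')-D|\le D/32$. Thus $f',g'\in A_l$, and their distance lies in the
band used for $A_l$. Consequently,
\[
  d_P(f,g)\ge\frac{31}{32}\cdot\frac{D}{8k}-\frac{D}{32k}\ge\frac{D}{16k}.\qedhere
\]
\end{proof}

\section{Prediction and Recovery}

From now on, $L$ and $R$ abbreviate $\Lc^\star_{Q,P}(e)$ and $\Rc^\star_Q(e)$ for
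the target set and \textit{encoder} under discussion.

\subsection{General Case}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Decode to a cover.} Let $S\subseteq\F$ be an $\varepsilon$-cover on which
$d_V\le Dd_P+\tau$. For each state $f$, fix $f'\in S$ within distance
$\varepsilon$. Choose one state $g$ in each fiber, and decode that fiber to $g'$.
Every $f$ in the fiber has $d_P(f',g')\le2L+2\varepsilon$ and
$d_\U(f,g')\le\varepsilon+d_V(f',g')/\alpha$. Therefore
\begin{equation}\label{eq:decode}
  \alpha R\le2D(L+\varepsilon)+\varepsilon+\tau.
\end{equation}

\emph{Select the targets of stage $j$.} Take an $\varepsilon_{\lfloor j/2\rfloor}$-cover
with at most $2^{\lfloor j/2\rfloor}$ points. For each pair in it, select a query
that attains their $d_V$-distance to within $\tau=\varepsilon_{\lfloor j/2\rfloor}$.
This uses at most $2^j$ queries. For any $P$ containing them, \eqref{eq:decode}
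with $D=1$ gives
\begin{equation}\label{eq:pairs}
  \alpha R\le2L+4\varepsilon_{\lfloor j/2\rfloor}.
\end{equation}
Next, for each $1\le u\le j$, take an $\varepsilon_{j-u}$-cover with at most
$2^{j-u}$ points. Its doubling dimension is at most $\lambda_j$. Apply
Lemma~\ref{lem:select} with $k=\lceil24\lambda_j/u\rceil$. This uses at most
$72\cdot2^{j-u/2}$ queries. For any $P$ containing them, \eqref{eq:decode} with
$D=16k$ and $\tau=0$ gives
\begin{equation}\label{eq:sparse}
  \alpha R\le33k(L+\varepsilon_{j-u})
  \le792\Bigl(1+\frac{\lambda_j}{u}\Bigr)(L+\varepsilon_{j-u}).
\end{equation}

\emph{Order the targets.} Stage $j$ uses at most
$\bigl(1+72/(\sqrt2-1)\bigr)2^j<2^{j+8}$ queries. If it uses none, give it an
arbitrary query from $V$. List the stages in order, and let $P_m$ be the set of
the first $m$ entries. When $m\ge2^{j+9}$, this set contains all of stage $j$. The
theorem follows from \eqref{eq:pairs}, \eqref{eq:sparse}, and the bound
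$R\le\varepsilon_0$ given by a constant \textit{decoder}.
\end{proof}

\subsection{Low-Dimensional Case}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Use the profile $\varepsilon_i=(C2^{-i})^{1/d}$ for $2^i\ge C$, and
$\varepsilon_i=\max\{1,\operatorname{diam}\F\}$ for smaller $i$. Apply
Theorem~\ref{thm:general} with $j=\lfloor\log m\rfloor-9$. It suffices to show
that $\Phi_j(t)\lesssim\Psi_m(t)$.

Since $2^j>m/2^{10}\ge4C^2$, we have $2^{\lfloor j/2\rfloor}\ge C$. Hence
$\Phi_j(t)\le\varepsilon_{\lfloor j/2\rfloor}\lesssim(C^2/m)^{1/(2d)}$. For the
second term of~\eqref{eq:Psi}, take $u=\lceil d\log(2+t/\eta_m)\rceil\ge1$. Then
\[
  (C2^{u-j})^{1/d}\lesssim t+\eta_m,\qquad
  \frac{\lambda_j}{u}\le\frac{\min\{\lambda,\log m\}}{d\log(2+t/\eta_m)}.
\]
If $j-u\ge\lfloor j/2\rfloor$, the first quantity equals $\varepsilon_{j-u}$, and
we use this $u$ in~\eqref{eq:Phi}. Otherwise it exceeds
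$\varepsilon_{\lfloor j/2\rfloor}$, and so $\Phi_j(t)\lesssim t+\eta_m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $t=cm^{-\beta}$ with $c>0$ fixed. If $\beta<1/d$, then $\log(2+t/\eta_m)$ has
order $\log m$, so $\Psi_m(t)=O(m^{-\beta})$. If $\beta=1/d$ and $\lambda<\infty$,
then $\Psi_m(t)\le(1+\lambda)(t+\eta_m)=O(m^{-1/d})$. Theorem~\ref{thm:low} and
monotonicity give the forward implication. The reverse one follows from $L\le R$.
\end{proof}

\section{Budget Sharpness}

We build finite blocks containing many distant pairs, each of which is well
separated only by queries of its own. A small target set misses one of these
pairs, and an \textit{encoder} can merge that pair at little cost in prediction.

\subsection{Blocks and Omitted Pairs}

The following queries adapt those of \citet[Section~3.3]{WZ}. We truncate the
distances and use every base vertex, which lets us identify the resulting metric
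exactly.

\begin{lemma}[Link Queries]\label{lem:links}
Let $G$ be a finite graph whose vertices are split into two \emph{sides}. Suppose
that each side induces a forest with positive edge lengths, and that the sides are
joined by a nonempty set of \emph{links} of nonnegative length. Suppose that every
cycle has length at least $2\Delta>0$. For each link $w$ and vertex $z$, define a
query \emph{belonging to $w$} whose response at a vertex $x$ is
\[
  p_{w,z}(x)=\min\{\Delta,\operatorname{dist}_{G-w}(z,x)\}.
\]
Then all vertices $x,y$ satisfy
\[
  \max_{w,z}|p_{w,z}(x)-p_{w,z}(y)|=\min\{\Delta,d_{\rm for}(x,y)\},
\]
where $d_{\rm for}\in[0,\infty]$ is the distance after all links are removed.
\end{lemma}

\begin{proof}
The query $p_{w,z}$ takes values in $[0,\Delta]$. Along a path avoiding $w$, it
changes by at most the length of that path. This proves the upper bound.

For the lower bound, let $x\ne y$. At most one simple path from $x$ to $y$ is
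shorter than $\Delta$, since two would contain a cycle shorter than $2\Delta$. If
there is none, every $p_{w,x}$ separates $x,y$ by $\Delta$. If the short path uses
a link $w$, that $p_{w,x}$ separates them by $\Delta$. If it uses no link, every
$p_{w,x}$ separates them by $d_{\rm for}(x,y)$.
\end{proof}

\begin{lemma}[Welded Trees]\label{lem:weld}
Take two complete binary trees of height $H\ge1$, with all edges of length $s$.
Their leaves can be joined by a matching of $2^{H-1}$ links of length zero so that
every cycle has length at least $Hs$.
\end{lemma}

\begin{proof}
Suppose that fewer than $2^{H-1}$ links have been placed, and take an unmatched
leaf $x$ of the first tree. Contract the existing links. The resulting graph has
maximum degree at most three, and $x$ has degree one. At most
$1+\sum_{i=0}^{H-2}2^i=2^{H-1}$ vertices therefore lie within $H-1$ steps of $x$.
The second tree has more than $2^{H-1}$ unmatched leaves, so one of them is at
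distance at least $Hs$ from $x$. Link it to $x$. Every new cycle uses this link
and has length at least $Hs$.
\end{proof}

We use two kinds of \emph{blocks}. In each, certain vertices serve as states,
with the responses of Lemma~\ref{lem:links}. Each link has an associated
\emph{pair} of states on opposite sides.
\begin{itemize}
\item The \emph{dense block} $\mathsf D(n,s)$ is the complete bipartite graph with
$n$ vertices per side and links of length $s$. It has $n^2$ links and $\Delta=2s$.
Every vertex is a state, and the pair of a link consists of its endpoints. The
\emph{gap} of this block is $\gamma=s$.
\item The \emph{welded block} $\mathsf W(H,v,s)$, for $0\le v\le H$, is the graph
of Lemma~\ref{lem:weld}. It has $2^{H-1}$ links and $\Delta=Hs/2$. The states are
the $2^{H-v}$ vertices per side at height $v$ above the leaves. The pair of a link
consists of the height-$v$ ancestors of its endpoints. The gap is $\gamma=2vs$.
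\end{itemize}
In both cases, distinct states have distinct responses. The pair of a link is
joined by a path of length $\gamma$ that uses no other link.

\begin{lemma}[Merging an Omitted Pair]\label{lem:merge}
Let a bounded family $\F$ contain a block, and suppose that every target query
other than the block's own link queries is constant on the block. Suppose also
that some input query is injective on $\F$. If $P$ contains no query belonging to
a given link, with pair $f,g$, then some Lipschitz \textit{encoder}
$e:\R^Q\to\R^2$ has
\[
  L\le\gamma/2,\qquad R=\inf_{y\in\F}\max\{d_\U(y,f),d_\U(y,g)\}.
\]
\end{lemma}

\begin{proof}
The path joining $f$ and $g$ shows that $d_P(f,g)\le\gamma$. Rescale the injective
input affinely to a variable $z$ that equals $-1$ at $f$ and $1$ at $g$. Clip $z$
to a compact interval containing all its values on $\F$, and output
$(z^2-1,z^3-z)$. This map is Lipschitz. For $z\ne\pm1$, the ratio of its
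coordinates recovers $z$, so $\{f,g\}$ is the only fiber with more than one state.
The formula for $R$ follows, and predicting the midpoint on this fiber gives
$L\le\gamma/2$.
\end{proof}

\subsection{Every Covering Profile}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Put $r=\Phi_j(t)>0$. The family will consist of copies of one block with
$\Delta\le r$, and states in different copies will have $d_V\ge\Delta$.

\emph{Inputs.} Let the input $q_0$ equal $0$ on all first sides and $\Delta/\alpha$
on all second sides. Let the input $q_1$ be injective, with range shorter than the
least positive $d_V$-distance. States with different values of $q_0$ have
$d_V\ge\Delta$, so Assumption~\ref{ass:obs} holds. States with equal values of
$q_0$ have $d_\U=d_V$. In general $d_\U\le\max\{d_V,\Delta/\alpha\}$, and
$\Delta/\alpha\le\varepsilon_0$ by~\eqref{eq:Phi}. Every state differs at $q_0$ by
$\Delta/\alpha$ from one member of each pair. Thus, if $P$ has fewer queries than
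there are links, Lemma~\ref{lem:merge} supplies an \textit{encoder} with
\begin{equation}\label{eq:finite}
  L\le\gamma/2,\qquad\alpha R-2L\ge\Delta-\gamma.
\end{equation}

\emph{Large tolerance.} Suppose that $t>r/48$, so that $\lambda\ge j$. Take a
single block $\mathsf D(2^{\lfloor j/2\rfloor},r/48)$. It has at least $2^{j-1}$
links, and \eqref{eq:finite} gives the claimed residual. It has at most
$2^\lambda$ states, which bounds its doubling dimension. To check
$\Nc_\F(\varepsilon_i)\le2^i$, use all states as centers when
$i>\lfloor j/2\rfloor$. For $1\le i\le\lfloor j/2\rfloor$, use one center per
side, since $\Delta\le r\le\varepsilon_i$. For $i=0$, use
$\Delta/\alpha\le\varepsilon_0$.

\emph{Small tolerance.} Suppose now that $t\le r/48$. Put
\[
  h=\lambda_j\ge4,\qquad s=\frac{r}{6h},\qquad v=\lfloor t/s\rfloor\le h/8.
\]
Take $2^{j-h}$ copies of $\mathsf W(h-1,v,s)$, and extend the queries of each copy
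by zero on the others. There are $2^{j-2}$ links and $2^{j-v}$ states. We have
$r/16\le\Delta\le r/12$ and $\gamma\le2t\le r/24$. Hence \eqref{eq:finite} will
again give the claimed residual.

\emph{Arrange the copies.} For $c\ge0$, divide the copies into consecutive
\emph{level-$c$ clusters} of $2^{ch}$ copies each, with a single cluster once
$ch\ge j-h$. At each level with more than one cluster, give every cluster a target
query equal to $2^c\Delta$ on that cluster and zero elsewhere. Two states whose
smallest common cluster has level $c\ge1$ then have $d_V=2^{c-1}\Delta$.

A subset of a level-one cluster has at most $2^{2h}$ states. Any other subset has
a smallest enclosing cluster of some level $c\ge2$, and has diameter
$2^{c-1}\Delta$. Level $c-1$ splits it into at most $2^h$ parts of at most half
that diameter. The doubling dimension is therefore at most $2h\le2\lambda$.

\emph{Check the profile.} By~\eqref{eq:Phi},
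\begin{equation}\label{eq:room}
  \varepsilon_{j-u}\ge\frac{ur}{2h}-t=3us-t\qquad(1\le u\le h).
\end{equation}
For each integer $u\le j$, we need a cover by $2^{j-u}$ balls of radius
$\varepsilon_{j-u}$. If $u\le v$, use all states as centers. If $v<u<h$, group the
states by their ancestors at height $u$. There are $2^{j-u}$ groups, each of
diameter at most $2us$. Since $t<(v+1)s\le us$, this is at most
$\varepsilon_{j-u}$ by~\eqref{eq:room}.

If $h\le u\le j$, put $c=\lfloor u/h\rfloor$. The case $c>1$ occurs only when
$h=\lambda$. The condition on the profile and~\eqref{eq:room} therefore give
\[
  \varepsilon_{j-u}\ge2^{c-1}\varepsilon_{j-h}\ge2^{c-1}(r/2-t)\ge2^{c-1}\Delta.
\]
This bounds the $d_V$-diameter of a level-$c$ cluster. There are at most
$\max\{1,2^{j-u-1}\}$ such clusters. For $u<j$, split each in two according to
$q_0$. For $u=j$, use the single cluster and $\Delta/\alpha\le\varepsilon_0$.
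\end{proof}

\subsection{A Fixed Family}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Choose the blocks.} Put $s_i=2^{-i/d}$. Choose $i_0\ge2$ so that
$7is_i/\alpha\le\sqrt{s_i}$ for all $i\ge i_0$. For $i\ge i_0$, \emph{stage $i$}
consists of the blocks
\[
  \mathsf D(2^i,s_i)\qquad\text{and}\qquad
  \mathsf W(i+u,2u,s_i),\quad u=0,1,\dots,\lfloor i/16\rfloor.
\]
Each has $\Delta\le is_i$. Extend every link query by zero outside its block. Give
each block one more target query, equal to $\Delta/\alpha$ on that block and zero
elsewhere. Let the input $q_0$ equal $0$ on the first side of each block and
$3\Delta/(4\alpha)$ on its second side.

Call the states of the blocks, together with the zero function, \emph{nodes}. The
link queries and the block indicators show that any two nodes satisfy
\begin{equation}\label{eq:nodeobs}
  |x(q_0)-x'(q_0)|\le\frac{3}{4\alpha}\,d_V(x,x').
\end{equation}
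Moreover, if $f,g$ is the pair of a link in a block with parameter $\Delta$, every
node $x$ satisfies
\begin{equation}\label{eq:noderad}
  \max\{d_\U(x,f),d_\U(x,g)\}\ge\frac{3\Delta}{4\alpha}.
\end{equation}
Here we use $q_0$ if $x$ is in that block, and the block indicator otherwise.

\emph{Join the nodes.} List the nonzero nodes as $x_1,x_2,\dots$, stage by stage,
block by block, and side by side. Within a tree, use left-to-right order. Put
$\ell_n=d_\U(x_n,x_{n+1})$, and introduce a new target query $w_n$ that vanishes
on all nodes. The \emph{connector} from $x_n$ to $x_{n+1}$ has three segments. It
raises $w_n$ to $7\ell_n$, moves the old coordinates linearly from $x_n$ to
$x_{n+1}$, and lowers $w_n$ to zero. Its length is $15\ell_n$.

Each connector is a simple path, and different connectors meet only at shared
endpoints. From stage $i$ onward, nodes have all coordinates in
$[0,\sqrt{s_i}/7]$, so connectors have all coordinates in $[0,\sqrt{s_i}]$. The
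connectors and the zero function therefore form a compact set $\mathcal A$
homeomorphic to $[0,1]$. Take $\F=\mathcal A$ if $d>1$. Otherwise let $\F$ be the
set of nodes, which is also compact.

\emph{Observability and radii.} For $y$ on the $n$th connector, put
$\sigma(y)=y(w_n)$. Let $\pi y$ be an endpoint nearest to $y$ in the old
coordinates. For $y=0$, put $\sigma(y)=0$ and $\pi y=0$. In the old coordinates,
$y$ and $\pi y$ differ by at most $\sigma(y)/14$.

If $y,z$ lie on a common connector, their difference in the old coordinates is a
multiple of $x_n-x_{n+1}$. They then satisfy~\eqref{eq:nodeobs} as well. Otherwise
$\sigma(y),\sigma(z)\le d_V(y,z)$, so $d_V(\pi y,\pi z)\le\frac87d_V(y,z)$ and
\[
  |y(q_0)-z(q_0)|\le\Bigl(\frac{3}{4\alpha}\cdot\frac87+\frac17\Bigr)d_V(y,z)
  \le\frac1\alpha d_V(y,z).
\]
This proves Assumption~\ref{ass:obs}. Similarly, for a node $f$ we have
$\sigma(y)\le d_\U(y,f)$, and hence $d_\U(\pi y,f)\le\frac{15}{14}d_\U(y,f)$. Thus
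\eqref{eq:noderad} extends to
\begin{equation}\label{eq:arcrad}
  \max\{d_\U(y,f),d_\U(y,g)\}\ge\frac{7\Delta}{10\alpha}\qquad(y\in\mathcal A).
\end{equation}

\emph{An identifying input.} Parametrize $\mathcal A$ by $\theta\in[0,\infty]$,
traversing each segment affinely in unit time. For each integer $n\ge1$, the
function $\min\{\theta,n\}$ is locally Lipschitz for $d_V$. Indeed, it is constant
near the zero function. Near any other point, $\mathcal A$ consists of one
segment, or of two that meet only at an endpoint. By compactness, this function is
Lipschitz. For sufficiently small $c_n>0$, the sum $\sum_nc_n\min\{\theta,n\}$ is
bounded, strictly increasing in $\theta$, and $1$-Lipschitz for $d_V$. Take it as
the second input $q_1$. It identifies the state and leaves $d_\U$ unchanged.

\emph{Covering bound.} Fix $0<\varepsilon\le1$. One ball about zero covers all
stages with $\sqrt{s_i}\le\varepsilon$. The other stages have
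$i<2d\log(1/\varepsilon)$. Stage $i$ has $O(i)$ sides. The connector leaving each
side has length at most $3\sqrt{s_i}$. Together, these connectors need
$\lesssim\log^2(2/\varepsilon)+1/\varepsilon$ balls.

Now consider one side of $\mathsf W(i+u,2u,s_i)$, which has $2^{i-u}$ nodes. Put
$k=\lfloor\varepsilon/(14s_i)\rfloor$. Group the nodes by their ancestors $k$
levels up, using one group if $k\ge i-u$. By Lemma~\ref{lem:links}, each group has
diameter at most $2ks_i$. With its internal connectors, it has diameter at most
$14ks_i\le\varepsilon$. For $1\le l\le i-u$, there are $2^{i-u-l}$ connectors
whose endpoints have their lowest common ancestor $l$ levels up. Each has length
at most $30ls_i$. Only those with $l>k$ remain uncovered. The side and its
connectors therefore need at most
\[
  1+2^{i-u-k}+\sum_{l>k}2^{i-u-l}\Bigl(1+\frac{30ls_i}{\varepsilon}\Bigr)
  \lesssim1+2^{i-u-k}\Bigl(1+\frac{s_i}{\varepsilon}\Bigr)
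\]
balls. A side of the dense block obeys the same estimate with $u=0$. Indeed, with
its connectors it has diameter at most $14s_i$, so one ball suffices if $k\ge1$.
If $k=0$, cover separately its fewer than $2^i$ connectors of length $30s_i$.

Put $z_i=\varepsilon/s_i$, so that $2^i=\varepsilon^{-d}z_i^d$. Summing over $u$
and $i$ gives
\[
  \Nc_{\mathcal A}(\varepsilon)\lesssim\log^2\frac2\varepsilon+\frac1\varepsilon
  +\varepsilon^{-d}\sum_i\bigl(z_i^d+z_i^{d-1}\bigr)2^{-z_i/14}.
\]
The $z_i$ form a geometric sequence with ratio $2^{1/d}$. For $d>1$, the right
side is therefore $\lesssim\varepsilon^{-d}$. For the nodes alone, the terms
$1/\varepsilon$ and $z_i^{d-1}$ are absent, and the same conclusion holds for every
$d>0$. Thus Assumption~\ref{ass:low} holds with $C$ depending only on $d$.
Theorem~\ref{thm:low} now gives $\Tc_m(t)\lesssim\Psi_m(t)/\alpha$.

\emph{Lower bound at small tolerance.} Let $m$ be large, and fix $P$ with
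$|P|\le m$. Put $J=\lceil\log m\rceil+2$, so that $s_J\asymp\eta_m$. For each
integer $0\le u\le J/17$, stage $J-u$ contains the block
$\mathsf W(J,2u,s_{J-u})$. It has $2^{J-1}>m$ links. Lemma~\ref{lem:merge}
and~\eqref{eq:arcrad} supply an \textit{encoder} with
\begin{equation}\label{eq:weldlower}
  L\le t_u:=2u\,2^{u/d}s_J,\qquad
  \alpha R-2L\ge\Bigl(\frac{7J}{20}-4u\Bigr)2^{u/d}s_J\ge\frac J{10}\,2^{u/d}s_J.
\end{equation}
Choose the largest such $u$ with $t_u\le t$; it exists because $t_0=0$. If
$u+1\le J/17$, then $t<t_{u+1}$. Since $\log(2+t_{u+1}/\eta_m)\gtrsim u+1$,
\[
  \Psi_m(t)\le\Psi_m(t_{u+1})
  \lesssim(u+1)2^{u/d}s_J\Bigl(1+\frac{J}{u+1}\Bigr)\lesssim J\,2^{u/d}s_J.
\]
In this case, \eqref{eq:weldlower} is the required lower bound.

\emph{Lower bound at large tolerance.} Otherwise $u=\lfloor J/17\rfloor$. Then
$t\ge t_u$ implies $t\gtrsim\eta_m$ and $\log(2+t/\eta_m)\gtrsim\log m$. Hence
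$\Psi_m(t)\lesssim\min\{t,m^{-1/(2d)}\}$. Take the least integer $i$ with $4^i>m$
and $s_i\le t$. For large $m$ we have $i\ge i_0$, and minimality gives
$s_i\gtrsim\min\{t,m^{-1/(2d)}\}$. The block $\mathsf D(2^i,s_i)$ has more than
$m$ links. Lemma~\ref{lem:merge} and~\eqref{eq:arcrad} supply an \textit{encoder}
with $L\le s_i/2\le t$ and
\[
  \alpha R-2L\ge\frac75s_i-s_i\gtrsim\Psi_m(t).
\]
Since $P$ was arbitrary, $\Tc_m(t)\gtrsim\Psi_m(t)/\alpha$ in both cases.
\end{proof}

\end{document}
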